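\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\setlist[enumerate]{label=\rm(\roman*)}

\begin{document}
\begin{frontmatter}

\title{Uniform Asymptotic Normality and Optimal Rates for Pianka's Measure, from Vanishing to Complete Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines the rates at which Pianka's overlapping measure $\rho$ of two densities can be estimated with a uniformly normal limit. A studentized kernel estimator with data-driven bandwidths is shown to be asymptotically normal for arbitrary sample sizes $n$ and $m$, uniformly from complete overlap down to any overlap of larger order than $\min(n,m)^{-1}+(nm)^{-2s/(2s+d)}$. Here $s$ is the smoothness and $d$ is the dimension. Matching lower bounds show that this threshold is exact and identify the attainable orders of the standard error at every level of overlap above it. The results hold for all $s$ when $d\le4$ and for all $d$ when $s<5/2$. In the other cases a flatness condition is used, which cannot be dropped when $5/2<s<d/2$. It is also shown that the $\sqrt{nh_n}$ limit theorem stated earlier for the plug-in estimator is incorrect, and a corrected version is given. Finally, the limit theorems are extended to the MacArthur-Levins measure.
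\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
Two populations are often compared through the extent to which their densities overlap. The measures of Pianka \cite{pianka} and of MacArthur and Levins \cite{ml}, which come from the study of ecological niches, do this by normalizing the inner product of the densities. Pianka's measure $\rho$ is zero for segregated populations and one for identical ones. Values near these endpoints are of particular interest. They are also the values for which the usual asymptotic variance vanishes, so the $\delta$-method says little about them.

Kernel estimation of overlapping measures goes back at least to Ahmad \cite{ahmad}. Alodat, Alodat and Omari \cite[Theorem 5.1]{aao} considered two fixed, positive, three times differentiable densities on an interval and two samples of size $n$. They stated that the plug-in estimator of $\rho$ with bandwidth $h_n$ has a normal limit at the rate $\sqrt{nh_n}$. We show below that the limit at this rate is zero, whereas their variance is positive whenever the densities differ.

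The quadratic functionals that make up $\rho$ have a well developed theory. Bickel and Ritov \cite{br}, Laurent \cite{laurent} and Gin\'e and Nickl \cite{gn} studied optimal and efficient estimation of $\int f^2$. Krishnamurthy et al.\ \cite{kkpw} and Singh et al.\ \cite{ssp} obtained minimax rates for $L_2$ distances and inner products. For smoothness $s$ in dimension $d$, the worst-case error is of order $n^{-1/2}+n^{-4s/(4s+d)}$. Normal limits in which a quadratic term contributes were obtained by Hall \cite{hall}, Jammalamadaka and Janson \cite{jj}, Cattaneo et al.\ \cite{ccj} and Robins et al.\ \cite{rltv}. The closest earlier work is that of K\"allberg and Seleznjev \cite{ks}. They proved asymptotic normality for linear combinations of estimators of $\int f^2$, $\int fg$ and $\int g^2$, for fixed densities in $L_3$ (possibly equal), $s\le1$ and proportional sample sizes. A correct limit theorem for $\rho$ at a fixed pair follows from their results. They left optimality and the choice of bandwidth open.

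In this paper, the densities may change with the sample sizes $n,m$, the overlap may tend to zero or to one, and $n/m$ is unrestricted. Put $N=\min(n,m)$. We prove that $\rho$ can be estimated with vanishing relative error exactly when it is of larger order than $N^{-1}+(nm)^{-2s/(2s+d)}$. Above this threshold, a uniformly asymptotically normal estimator with standard error $O(w_N)$ exists if and only if
\[
\sqrt{\frac{\rho(1-\rho)}{N}}=O(w_N)\quad\text{and}\quad
\frac1N+\Big(\frac{\rho}{nm}\Big)^{\frac{2s}{4s+d}}+\rho N^{-\frac{4s}{4s+d}}=o(w_N).
\]
Thus inference remains possible for overlaps that are polynomially smaller than the worst-case error quoted above. To our knowledge the threshold, the dependence of the rate on small $\rho$ and the uniform limit theorem are new.

The main tool is an inequality showing that two smooth nonnegative functions with a small inner product keep a small inner product after a shift. It holds for smoothness below $5/2$ and can fail above it. Nonnegativity was used in a related way by Patschkowski and Rohde \cite{pr} to estimate small values of a single density of smoothness at most two.

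Section \ref{sec2} fixes the notation, and Section \ref{sec3} defines the estimators and lists the assumptions. Section \ref{sec4} recalls the known results that we use. The limit theorems for Pianka's measure are proved in Section \ref{sec5} and their optimality in Section \ref{sec6}. Section \ref{sec7} corrects the theorem for the plug-in estimator. Section \ref{sec8} treats the MacArthur-Levins measure.

\section{Definitions and notations}\label{sec2}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\R^d)$, $\mathcal F$ for the Fourier transform and $H^\mu$ for the $L_2$ Sobolev space of order $\mu$. Also, $u_+:=\max(u,0)$, $D_zu:=u(\cdot+z)-u$, and $\Phi$ is the standard normal distribution function. For a kernel $K$, let $K_h:=h^{-d}K(\cdot/h)$ and $k_{02}:=\int K^2$.

For densities $f$ and $g$ on $\R^d$, put $\theta:=\langle f,g\rangle$, $A:=\|f\|^2$ and $B:=\|g\|^2$. Pianka's measure and the MacArthur-Levins measure are
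\[
\rho:=\frac{\theta}{\sqrt{AB}}\quad\text{and}\quad\Delta:=\frac{\theta}{A}.
\]

Limits are taken along an arbitrary sequence of sample sizes with $N:=\min(n,m)\to\infty$. Unless they are said to be fixed, $f$ and $g$ may vary along the sequence. We fix $s>0$ and $L\ge3$, and set
\[
\nu:=\lceil s\rceil,\qquad t:=\min(s,d/2),\qquad\beta:=\frac{2s}{4s+d}.
\]
The rates are expressed through
\begin{gather*}
a_N(r):=\sqrt{\frac{r(1-r)}N},\qquad b_N(r):=\frac1N+\Big(\frac r{nm}\Big)^{\beta}+rN^{-2\beta},\\
\varepsilon_N:=\frac1N+(nm)^{-\frac{2s}{2s+d}}.
\end{gather*}
The positive constants $c,C$ depend only on $s,d,L,K$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$. Uniform convergence in distribution refers to the Kolmogorov distance.

\section{Kernel estimators and assumptions}\label{sec3}
Let $X_1,\dots,X_n$ be a sample from $f$ and let $Y_1,\dots,Y_m$ be an independent sample from $g$. Omitting diagonal terms as in \cite{hm,gn}, define
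\[
\hat\theta:=\frac1{nm}\sum_{i,j}K_{h_0}(X_i-Y_j),\qquad
\hat A:=\frac1{n(n-1)}\sum_{i\ne j}K_{h_1}(X_i-X_j),
\]
and define $\hat B$ like $\hat A$ from the second sample, with bandwidth $h_2$. Our estimators are
\[
\hat\rho:=\frac{\hat\theta}{\sqrt{\hat A\hat B}}\quad\text{and}\quad\hat\Delta:=\frac{\hat\theta}{\hat A}.
\]

To treat both measures together, let
\begin{equation}\label{pq}
(p,q):=\Big(\frac\theta{2A},\frac\theta{2B}\Big)\ \text{for }\rho,\qquad (p,q):=\Big(\frac\theta A,0\Big)\ \text{for }\Delta,
\end{equation}
and let $v:=v_1+v_2$, where
\begin{align*}
v_1&:=\frac{\Var((g-2pf)(X_1))}n+\frac{\Var((f-2qg)(Y_1))}m,\\
v_2&:=k_{02}\Big(\frac{\theta}{nmh_0^d}+\frac{2p^2A}{n^2h_1^d}+\frac{2q^2B}{m^2h_2^d}\Big).
\end{align*}
For the estimation of $v$, put
\[
R_i:=\frac1{nm}\sum_jK_{h_0}(X_i-Y_j)-\frac{2p}{n(n-1)}\sum_{j\ne i}K_{h_1}(X_i-X_j).
\]
Define $R_j'$ by interchanging the samples and using $q,h_2$ in place of $p,h_1$. With bars denoting averages, let
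\[
J(p,q):=\sum_i(R_i-\bar R)^2+\sum_j(R_j'-\bar R')^2,\qquad \hat v:=J(\hat p,\hat q)-\hat v_2,
\]
where $\hat p,\hat q,\hat v_2$ are obtained by substituting $\hat\theta,\hat A,\hat B$ for $\theta,A,B$. The subtraction is needed because the jackknife sum $J$ counts the quadratic part of the variance twice, as is known from \cite{es,ccj}. A nonpositive value of $\hat A$, $\hat B$ or $\hat v$ is replaced by $1$.

\begin{assumption}[Populations' assumptions]\label{ass1}
Each density $u\in\{f,g\}$ satisfies the following:
\begin{enumerate}
\item $u\le L$ and $\|u\|\ge1/L$.
\item $\|D_z^\nu u\|\le L|z|^s$ for all $z\in\R^d$.
\item If $t\ge5/2$, then $\|(u(\cdot+z)-Lu)_+\|\le L|z|^t$ for $|z|\le1$.
\end{enumerate}
\end{assumption}

We denote by $\mathcal P(r)$ the set of all such pairs with $\rho\ge r$. By (i), $A\asymp B\asymp1$ and $\theta\asymp\rho\asymp\Delta$.

\begin{remark}
The densities need not have compact or common support, and they may vanish. Condition {\rm(iii)} is void if $d\le4$ or $s<5/2$. In the other cases it requires the densities to be flat where they are small, in the spirit of {\rm\cite{rsh}}.
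\end{remark}

\begin{example}
A density $f$ on $\R$ with finite total variation $V$ satisfies $\|D_zf\|^2\le V|z|\sup f$. Hence all densities considered in {\rm\cite{aao}}, extended by zero, satisfy Assumption {\rm\ref{ass1}} with $s=1/2$ and some $L$. In this case $\varepsilon_N\asymp1/N$.
\end{example}

\begin{assumption}[Kernel's assumptions]\label{ass2}
The kernel $K$ is bounded, even and supported in the unit ball. It integrates to one and its moments of orders $1,\dots,2\nu-1$ vanish.
\end{assumption}

\begin{assumption}[Bandwidth assumptions]\label{ass3}
The overlap $\rho$ is positive and
\begin{enumerate}
\item $h_1,h_2\to0$ and $h_0^d=o(\rho)$;
\item $\sqrt v=o(\rho)$;
\item $N^{-1}+h_0^{2s}+\rho(h_1^{2s}+h_2^{2s})=o(\sqrt v)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Let $n=m$, let all bandwidths equal $h$, and let $\rho$ stay away from zero. Then Assumption {\rm\ref{ass3}} holds if $n^2h^d\to\infty$ and $n^2h^{4s+d}\to0$. For fixed densities with $v_1>0$, the last condition may be replaced by $nh^{4s}\to0$. Theorem {\rm\ref{main}} gives a choice of bandwidths that needs no knowledge of $\rho$. The smoothness $s$ is taken as known throughout.
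\end{remark}

\section{Auxiliary results}\label{sec4}
Here we collect the published results on which the proofs rely. The first is also stated in \cite[Section 1]{mn}.

\begin{theorem}[\cite{bm}]\label{BM}
Let $0<\mu<3/2$. There is a constant $C_{\mu,d}$ such that $\|u_+\|_{H^\mu}\le C_{\mu,d}\|u\|_{H^\mu}$ for every real $u\in H^\mu(\R^d)$.
\end{theorem}

\begin{theorem}[\cite{mcl}]\label{McL}
Let $(\xi_{Nj})$ be a martingale difference array with $\E\max_j\xi_{Nj}^2\to0$ and $\sum_j\xi_{Nj}^2\xrightarrow{p}1$. Then $\sum_j\xi_{Nj}\xrightarrow{d}N(0,1)$.
\end{theorem}

\begin{theorem}[\cite{es}; \cite{blm}, Theorem 3.1]\label{ES}
Let $S$ and $S^{(i)}$ be square integrable functions of independent variables $Z_1,\dots,Z_k$, where $S^{(i)}$ does not depend on $Z_i$. Then $\Var(S)\le\sum_i\E(S-S^{(i)})^2$.
\end{theorem}

Let $d_{TV}$ be the total variation distance and $d_H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$. We also use that $d_{TV}^2\le d_H^2\le\chi^2$ and that $d_H^2$ is subadditive over product measures, see \cite[Section 2.4]{tsy}.

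\section{Lemmas and main results}\label{sec5}
We first prove four lemmas and then derive the limit theorems for $\hat\rho$. Assumptions \ref{ass1} and \ref{ass2} are in force in this section. The first lemma is a standard bias bound, compare \cite{gn}.

\begin{lemma}\label{bias}
For $h>0$ we have $\|K_h*f-f\|\le Ch^s$, $|\langle K_h*f,g\rangle-\theta|\le Ch^{2s}$ and $\int_{|y|\ge1/h}|\mathcal Ff|^2\le Ch^{2s}$.
\end{lemma}
\begin{proof}
The average of $|e^{iy\cdot z}-1|^{2\nu}$ over $|z|\le h$ is at least $c\min(1,|hy|^{2\nu})$. Hence Assumption \ref{ass1}(ii) and Plancherel's identity give
\[
\int\min(1,|hy|^{2\nu})|\mathcal Ff(y)|^2dy\le Ch^{2s},
\]
and likewise for $g$. By Assumption \ref{ass2}, $|1-\mathcal FK(hy)|\le C\min(1,|hy|^{2\nu})$. The claims follow from Plancherel's identity and Schwarz's inequality.
\end{proof}

The variance of $\hat\theta$ is governed by
\[
\Theta(z):=\int f(x)g(x+z)dx
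\]
for small $z$. The next lemma compares $\Theta(z)$ with $\Theta(0)=\theta$, however small $\theta$ is.

\begin{lemma}\label{shift}
For $|z|\le1$ we have $\Theta(z)\le C(\theta+|z|^{2t})$. Moreover, if $h^{2t}=o(\theta)$, then $\sup_{|z|\le h}|\Theta(z)-\theta|=o(\theta)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{flat}
\|(f(\cdot+z)-Lf)_+\|\le C|z|^t,\qquad 0<|z|\le1.
\end{equation}
For $t\ge5/2$ this is assumed. Let $t<5/2$ and $u:=(D_zf)_+$. Since $f\ge0$, we have $u(x-z)\le f(x)$. Also, $u(x)=2u(x-z)-u(x-2z)+D_z^2u(x-2z)$ and $u\ge0$. Therefore
\[
f(x+z)\le f(x)+u(x)\le3f(x)+|D_z^2u(x-2z)|,
\]
and it suffices to prove $\|D_z^2u\|\le C|z|^t$. Choose $\mu\in(0,3/2)$ with $\mu>t-1$. Let $f_0$ be the real function whose Fourier transform is the restriction of $\mathcal Ff$ to $|y|\le1/|z|$. The last bound of Lemma \ref{bias}, summed over dyadic shells, gives
\[
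\|f-f_0\|\le C|z|^t,\qquad\|f_0\|_{H^{\mu+1}}\le C|z|^{t-\mu-1}.
\]
For $u_0:=(D_zf_0)_+$ we have $\|u-u_0\|\le2\|f-f_0\|$ and, by Theorem \ref{BM},
\[
\|D_z^2u_0\|\le C|z|^\mu\|u_0\|_{H^\mu}\le C|z|^\mu\|D_zf_0\|_{H^\mu}\le C|z|^{\mu+1}\|f_0\|_{H^{\mu+1}}\le C|z|^t.
\]
This proves \eqref{flat}, and the same bound holds for $g$.

Now put $e:=(f-Lf(\cdot+z))_+$ and $e':=(g(\cdot+z)-Lg)_+$. Both have norm at most $C|z|^t$. If $f(x)\ge2e(x)$, then $f(x)\le2Lf(x+z)$. If $g(x+z)\ge2e'(x)$, then $g(x+z)\le2Lg(x)$. So in every case
\[
f(x)g(x+z)\le2Lf(x+z)g(x+z)+2Lf(x)g(x)+4e(x)e'(x).
\]
Integration gives the first claim.

For the second claim, choose $h'\to0$ with $h=o(h')$ and $(h')^{2t}=o(\theta)$. Lemma \ref{bias}, applied to $f$ and the translates of $g$, gives $\sup|\Theta-K_{h'}*\Theta|\le C(h')^{2s}=o(\theta)$. For $|z|\le h$,
\[
|K_{h'}*\Theta(z)-K_{h'}*\Theta(0)|\le\|D_{z/h'}K\|_{L_1}\sup_{|y|\le2h'}\Theta(y).
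\]
The first factor tends to zero uniformly in $z$, and the second is at most $C\theta$.
\end{proof}

Notice that $|K_h|*f\le C$, $|K_h|*g\le C$ and $\E|K_h(X_1-Y_1)|^k=\int|K_h|^k\Theta$ for $k=1,2$. So the variance formula for $U$-statistics and Lemmas \ref{bias} and \ref{shift} give, for bandwidths at most one,
\begin{align}
\E(\hat\theta-\theta)^2&\le C(\theta+h_0^{2t})\Big(\frac1N+\frac1{nmh_0^d}\Big)+Ch_0^{4s},\label{m1}\\
\E(\hat A-A)^2&\le C\Big(\frac1n+\frac1{n^2h_1^d}+h_1^{4s}\Big),\label{m2}
\end{align}
and similarly for $\hat B$.

The next lemma follows the martingale method of \cite{hall}. One variance bound yields both the limit law and the behavior of the jackknife.

\begin{lemma}\label{clt}
Let $Z_1,\dots,Z_k$ be independent. Let $\ell_i$ be a centered function of $Z_i$, and let $Q_{ij}=Q_{ji}$ be a function of $(Z_i,Z_j)$ with $Q_{ii}=0$ and $\E(Q_{ij}\mid Z_i)=0$. Suppose that $|\ell_i|$, $|Q_{ij}|$ and $\sum_j\E(|Q_{ij}|\mid Z_i)$ are all at most $\delta$. Put $V_1:=\sum_i\E\ell_i^2$, $V_2:=\sum_{i<j}\E Q_{ij}^2$ and $V:=V_1+V_2$. If $\delta^2=o(V)$ along a sequence of such arrays, then
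\begin{gather*}
V^{-1/2}\Big(\sum_i\ell_i+\sum_{i<j}Q_{ij}\Big)\xrightarrow{d}N(0,1),\\
\sum_j\Big(\ell_j+\sum_iQ_{ij}\Big)^2=V_1+2V_2+o_p(V).
\end{gather*}
\end{lemma}
\begin{proof}
By scaling we may take $\delta=1$, so that $V\to\infty$. Let either $c_{ij}:=Q_{ij}$ or $c_{ij}:=Q_{ij}1\{i<j\}$, and put
\[
e_j:=\ell_j+\sum_ic_{ij},\qquad S:=\sum_je_j^2,\qquad\pi_j:=\ell_j^2+\sum_i\E(Q_{ij}^2\mid Z_j).
\]
Then $\pi_j\le2$ and $\sum_j\E\pi_j\le2V$. Given $Z_j$, the variables $Q_{ij}$ are independent, centered and bounded by one. Hence
\begin{equation}\label{four}
\sum_j\E e_j^4+\sum_j\E\Big(\sum_iQ_{ij}^2\Big)^2\le C\sum_j\E(\pi_j+\pi_j^2)\le CV.
\end{equation}

We claim that $\Var(S)\le CV$. The variable $S^{(i)}:=\sum_{j\ne i}(e_j-c_{ij})^2$ does not depend on $Z_i$, and
\[
S-S^{(i)}=e_i^2+\sum_jc_{ij}^2+2\sum_jc_{ij}(e_j-c_{ij}).
\]
The first two terms are controlled by \eqref{four}. For $j,l\ne i$ we have
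\[
\E\big((e_j-c_{ij})^2\mid Z_i,Z_j,Z_l\big)\le2\pi_j+2Q_{lj}^2.
\]
So Schwarz's inequality with the weights $|Q_{ij}|$ gives
\begin{align*}
\sum_i\E\Big(\sum_jc_{ij}(e_j-c_{ij})\Big)^2&\le2\sum_{i,j,l}\E\big[|Q_{il}||Q_{ij}|(\pi_j+Q_{lj}^2)\big]\\
&\le4\sum_j\E\pi_j+2\sum_{j,l}\E Q_{lj}^2\le CV.
\end{align*}
For the terms with $\pi_j$ we used $\sum_l\E(|Q_{il}|\mid Z_i,Z_j)\le2$. For the others, in which $i,j,l$ are distinct, we used $|Q_{il}|\le1$. In both cases we then integrated over $Z_i$ and summed over $i$. The claim follows from Theorem \ref{ES}.

Thus $S=\E S+o_p(V)$. For the first choice of $c_{ij}$ we have $\E S=V_1+2V_2$, which is the second assertion. For the second choice the $e_j$ are martingale differences, $\E S=V$, and $\E\max_je_j^2\le C\sqrt V=o(V)$ by \eqref{four}. Theorem \ref{McL} gives the first assertion.
\end{proof}

\begin{lemma}\label{W}
Let $(p,q)$ be either pair in \eqref{pq}, and let $W:=\hat\theta-p\hat A-q\hat B$. If Assumption {\rm\ref{ass3}} holds, then $W/\sqrt v\xrightarrow{d}N(0,1)$ and $\hat v/v\xrightarrow{p}1$.
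\end{lemma}
\begin{proof}
Assumption \ref{ass3} implies $N\theta\to\infty$, $h_0^{2t}=o(\theta)$ and $\eta_N:=1/N+v/\theta^2\to0$. By \eqref{m1} and \eqref{m2},
\begin{equation}\label{cons}
\E(\hat\theta-\theta)^2\le C(\theta/N+v)=o(\theta^2),\qquad\E(\hat A-A)^2\le C\eta_N.
\end{equation}
The last bound also holds for $\hat B$ if $q\ne0$. If $q=0$, then $\hat B$ plays no role.

Pool the observations as $Z_1,\dots,Z_{n+m}$, and let $n_i$ be the size of the sample containing $Z_i$. Then $W=\sum_{i<j}w_{ij}$, where $w_{ij}=w_{ji}$ equals
\[
\frac{K_{h_0}(Z_i-Z_j)}{nm},\qquad-\frac{2pK_{h_1}(Z_i-Z_j)}{n(n-1)}\quad\text{or}\quad-\frac{2qK_{h_2}(Z_i-Z_j)}{m(m-1)}
\]
according to the type of the pair. For $i\ne j$ put
\[
l_{ij}:=\E(w_{ij}\mid Z_i)-\E w_{ij},\qquad Q_{ij}:=w_{ij}-\E w_{ij}-l_{ij}-l_{ji},
\]
and let $\ell_i:=\sum_{j\ne i}l_{ij}$. Then $W-\E W=\sum_i\ell_i+\sum_{i<j}Q_{ij}$. We have
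\[
\E(|w_{ij}|\mid Z_i)\le\frac C{n_in_j},\qquad|w_{ij}|\le\frac{Cv_2}{\theta}.
\]
So the bounds of Lemma \ref{clt} hold with $\delta=C(1/N+v/\theta)=o(\sqrt v)$.

Next we identify the mean and the variance. As $\theta-pA-qB=0$, Lemma \ref{bias} and Assumption \ref{ass3}(iii) give $\E W=o(\sqrt v)$. In the first sample, $\ell_i$ is the centered version of $n^{-1}(K_{h_0}*g-2pK_{h_1}*f)(X_i)$, and the second sample is analogous. By Lemma \ref{bias},
\[
(\sqrt{V_1}-\sqrt{v_1})^2\le CN^{-1}\big(h_0^{2s}+\rho h_1^{2s}+\rho h_2^{2s}\big)=o(v).
\]
By orthogonality, $V_2=\sum_{i<j}\E w_{ij}^2+O(N^{-2})$. The second claim of Lemma \ref{shift}, applied to $(f,g)$, $(f,f)$ and $(g,g)$, shows that this sum is $v_2(1+o(1))$. Hence $V_1=v_1+o(v)$ and $V_2=v_2+o(v)$, and Lemma \ref{clt} gives the first assertion.

For the second assertion, let $e_j:=\ell_j+\sum_iQ_{ij}$. The quantities $R_j$ and $R_j'$ are the row sums $\sum_{i\ne j}w_{ij}$. Each row sum equals $e_j$, plus a random term common to the sample of $Z_j$, plus a term bounded by $Cn_j^{-2}$. Therefore
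\begin{equation}\label{jack}
\sqrt{J(p,q)}=\Big(\sum_je_j^2-n\bar e_X^2-m\bar e_Y^2\Big)^{1/2}+O(N^{-3/2}),
\end{equation}
where $\bar e_X,\bar e_Y$ are the averages of $e_j$ over the two samples. By orthogonality, $\E(n\bar e_X^2+m\bar e_Y^2)\le8V/N$. Lemma \ref{clt} now gives $J(p,q)=v_1+2v_2+o_p(v)$.

It remains to substitute the estimates. By \eqref{cons}, $\hat v_2/v_2\xrightarrow{p}1$ and
\[
|\hat p-p|^2+|\hat q-q|^2=O_p(\theta/N+v).
\]
Let $J_A$ and $J_B$ be the sums of squares formed like $J$ from $\hat A$ alone and from $\hat B$ alone. The decomposition \eqref{jack}, applied to $\hat A$, gives $\E J_A\le C(\Var(\hat A)+N^{-3})\le C\eta_N$, and likewise for $J_B$ if $q\ne0$. By the triangle inequality,
\begin{align*}
\big(\sqrt{J(\hat p,\hat q)}-\sqrt{J(p,q)}\big)^2&\le2|\hat p-p|^2J_A+2|\hat q-q|^2J_B\\
&=O_p\Big(\frac\theta{N^2}+\frac v{N\theta}+v\eta_N\Big)=o_p(v).
\end{align*}
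Hence $\hat v=v+o_p(v)$.
\end{proof}

We can now give the asymptotic distribution of $\hat\rho$.

\begin{theorem}\label{theo1}
Let Assumptions {\rm\ref{ass1}--\ref{ass3}} hold, and put $\hat\sigma^2:=\hat v/(\hat A\hat B)$. Then
\[
\frac{\hat\rho-\rho}{\sigma}\xrightarrow{d}N(0,1)\quad\text{and}\quad\frac{\hat\sigma}{\sigma}\xrightarrow{p}1,
\]
where
\begin{align*}
\sigma^2:=\frac v{AB}={}&\frac{\Var((g-\theta f/A)(X_1))}{nAB}+\frac{\Var((f-\theta g/B)(Y_1))}{mAB}\\
&+k_{02}\Big(\frac{\rho}{\sqrt{AB}\,nmh_0^d}+\frac{\rho^2}{2An^2h_1^d}+\frac{\rho^2}{2Bm^2h_2^d}\Big).
\end{align*}
\end{theorem}
\begin{proof}
We have the identity
\[
\sqrt{\hat A\hat B}\,(\hat\rho-\rho)=W+\frac\theta2\Big(\sqrt{\hat A/A}-\sqrt{\hat B/B}\Big)^2.
\]
By \eqref{cons}, $\hat A\hat B/(AB)\xrightarrow{p}1$, and the last term is $O_p(\theta/N+v/\theta)=o_p(\sqrt v)$. Lemma \ref{W} completes the proof.
\end{proof}

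The admissible bandwidths depend on $\rho$, so we select them from a small part of the data. Let $\lambda=\lambda_N\to\infty$. Set aside $n':=\lceil n/\lambda\rceil$ and $m':=\lceil m/\lambda\rceil$ observations, and let $\varepsilon'$ be the value of $\varepsilon_N$ for these sample sizes. Let $\tilde\theta$ be the estimator $\hat\theta$ computed from them with bandwidth $(n'm'\varepsilon')^{-1/d}$, replaced by $1$ if it is not positive. Then compute $\hat\rho$ and $\hat\sigma$ from the remaining observations with
\begin{equation}\label{bw}
h_0^d=\frac{\tilde\theta}{nm\tau^2},\qquad h_1^d=\frac{\tilde\theta^2}{n^2\tau^2},\qquad h_2^d=\frac{\tilde\theta^2}{m^2\tau^2},\qquad\tau:=\lambda b_N(\tilde\theta).
\end{equation}
The following theorem and its converse, Theorem \ref{iff}, are the main results.

\begin{theorem}\label{main}
Let $\omega_N\to\infty$ with $\omega_N\varepsilon_N\le1$, and let $\lambda\to\infty$, however slowly, with $\lambda=o(\omega_N^\beta)$. Let $K$ satisfy Assumption {\rm\ref{ass2}} and use the bandwidths \eqref{bw}. Then, uniformly over $(f,g)\in\mathcal P(\omega_N\varepsilon_N)$,
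\[
\frac{\hat\rho-\rho}{\hat\sigma}\xrightarrow{d}N(0,1),\qquad\frac{\hat\rho}{\rho}\xrightarrow{p}1,\qquad
\Pp\big(\hat\sigma\le C\{a_N(\rho)+\lambda b_N(\rho)\}\big)\to1.
\]
\end{theorem}
\begin{proof}
Since $\beta<1/2$, we have $\varepsilon'\le\lambda^2\varepsilon_N=o(\theta)$ uniformly. By the definition of $\varepsilon'$, the preliminary bandwidth $h$ satisfies $h^d\le\varepsilon'$ and $h^{2s}\le\varepsilon'$. So the bound \eqref{m1} for the preliminary estimator is at most $C(\theta+\varepsilon')\varepsilon'=o(\theta^2)$, and $\Pp(\theta/2\le\tilde\theta\le2\theta)\to1$ uniformly.

The remaining samples are independent of $\tilde\theta$ and have sizes $n(1+o(1))$ and $m(1+o(1))$. It is therefore enough to prove the three claims along an arbitrary sequence of pairs in $\mathcal P(\omega_N\varepsilon_N)$ and of nonrandom values $\tilde\theta\in[\theta/2,2\theta]$. We verify Assumption \ref{ass3} for such a sequence.

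By \eqref{bw}, $v_2\asymp\tau^2\asymp\lambda^2b_N^2(\rho)$. The integral $\int f(g-\theta f/A)^2$ is at most $L\|g-\theta f/A\|^2=LB(1-\rho^2)$. It is also at most $2L\theta+2L\theta^2/A\le C\rho$. The same holds with $f$ and $g$ interchanged, so $v_1\le Ca_N^2(\rho)$. Thus
\begin{equation}\label{size}
c\tau\le\sqrt v\le C\{a_N(\rho)+\lambda b_N(\rho)\}.
\end{equation}
As $N\tau\ge\lambda$, each of $h_0^d/\rho$, $h_1^d$ and $h_2^d$ is at most $C\lambda^{-2}$, which gives (i). As $N\ge N\rho\ge\omega_N$, we have $a_N(\rho)/\rho\le\omega_N^{-1/2}$ and
\[
\frac{b_N(\rho)}\rho\le\frac1{N\rho}+\Big(\frac{\varepsilon_N}\rho\Big)^{1-\beta}+N^{-2\beta}\le3\omega_N^{-\beta},
\]
which gives (ii). Finally,
\[
\frac{h_0^{2s}}\tau=\Big\{\frac{(\tilde\theta/(nm))^\beta}\tau\Big\}^{1+4s/d}\le\frac1\lambda,\qquad
\frac{\tilde\theta h_1^{2s}}\tau=\Big\{\frac{\tilde\theta n^{-2\beta}}\tau\Big\}^{1+4s/d}\le\frac1\lambda,
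\]
and similarly for $h_2$. Together with $N\tau\to\infty$ this gives (iii). The claims follow from Theorem \ref{theo1}, (ii) and \eqref{size}.
\end{proof}

In particular, the coverage probability of the confidence interval
\[
\hat\rho\mp\Phi^{-1}(1-\alpha/2)\,\hat\sigma
\]
tends to $1-\alpha$ uniformly over $\mathcal P(\omega_N\varepsilon_N)$. This set includes equal densities as well as nearly disjoint ones.

\section{Optimality of the main results}\label{sec6}
In this section $L$ is assumed to exceed a constant that depends only on $s$ and $d$. The first construction uses random sign perturbations, as in \cite{ingster,br}, placed on a background whose height depends on the overlap.

\begin{lemma}\label{priors}
Let $\varepsilon_N\le r\le1$, and put
\[
\delta_1:=a_N(r),\quad\delta_2:=\Big(\frac r{nm}\Big)^\beta,\quad\delta_3:=rN^{-2\beta},\qquad\kappa_1:=1,\quad\kappa_2:=\kappa_3:=\frac1{2\beta}.
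\]
For $i\in\{1,2,3\}$ and $0<\eta\le c$, there are a number $r'\in[r/2,r-c\eta\delta_i]$ and two priors on pairs satisfying Assumption {\rm\ref{ass1}}, concentrated on $\{\rho=r\}$ and on $\{\rho=r'\}$, under which the laws $P$ and $P'$ of the data satisfy $d_{TV}(P,P')\le C\eta^{\kappa_i}$.
\end{lemma}
\begin{proof}
By symmetry let $n=N$. Fix a density $\psi_0$ that is the $\nu$th power of a nonnegative function in $C_c^\infty$ and equals a constant $\psi_*>0$ on $[0,1]^d$. Take translates $\psi_1,\psi_2$ such that the three supports are disjoint. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $|\phi|\le1$. For $0<\gamma\le1$, let $k:=\lfloor\gamma^{-1/s}\rfloor$ and
\[
\Psi(x):=\gamma\sum_{j\in\{0,\dots,k-1\}^d}\xi_j\phi(kx-j),
\]
where the $\xi_j$ are independent uniform signs. Then $\|\Psi\|=\gamma\|\phi\|$ and $\gamma^4k^{-d}\le C\gamma^{2/\beta}$. Also, $\|D_z^\nu\Psi\|\le C\gamma\min(1,k^\nu|z|^\nu)\le C|z|^s$.

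Every density $u$ below is a mixture of the $\psi_i$, possibly perturbed by a translate of $\pm\Psi$ that changes it pointwise by at most one half of its value. It is supported in a fixed bounded set and satisfies $u(x+z)\le C(u(x)+|z|^\nu)$. These constants do not depend on $L$, so Assumption \ref{ass1} holds.

\emph{Case $i=1$.} Let $f_\alpha:=\alpha\psi_0+(1-\alpha)\psi_1$ and $\varphi(\alpha):=\arctan(\alpha/(1-\alpha))$. Then $1\le\varphi'\le2$, and the overlap of $(f_{\alpha'},f_{1-\alpha})$ is $\sin(\varphi(\alpha)+\varphi(\alpha'))$. Choose $\alpha\in(0,1/2]$ with
\[
r=\sin2\varphi(\alpha)=\frac{2\alpha(1-\alpha)}{\alpha^2+(1-\alpha)^2},
\]
so that $\alpha\le r\le4\alpha$. Put $\alpha':=\alpha-\eta\sqrt{\alpha/n}$. As $r\ge1/n$, we have $\alpha-\alpha'\le2\eta\alpha$. Take the point masses at $(f_\alpha,f_{1-\alpha})$ and $(f_{\alpha'},f_{1-\alpha})$. Then
\[
(\alpha-\alpha')\sqrt{1-r^2}\le r-r'\le2(\alpha-\alpha'),\qquad
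d_H^2(P,P')\le\frac{n(\alpha-\alpha')^2}{\alpha(1-\alpha)}\le2\eta^2.
\]

\emph{Case $i=2$.} Let $\gamma^2:=\eta\delta_2$, and note that $\delta_2\le r$ because $r\ge\varepsilon_N$. Consider
\begin{equation}\label{pm}
f=\alpha\psi_0+(1-\alpha)\psi_1+\Psi,\qquad g^\pm=\alpha\psi_0+(1-\alpha)\psi_2\pm\Psi.
\end{equation}
With $e:=\|\Psi\|^2/\|\psi_0\|^2\le r/8$, the overlaps are
\[
\rho^\pm=\frac{\alpha^2\pm e}{\alpha^2+(1-\alpha)^2+e}.
\]
By continuity we can choose $\alpha\in[0,1]$ with $\rho^+=r$. Then $\alpha^2\ge r/4$, so $\gamma/\alpha\le2\sqrt\eta$. For $r':=\rho^-$ we have $e\le r-r'\le4e$.

Partition $\R^d$ into the $k^d$ subcubes of $[0,1]^d$ and the rest, and condition on the cells in which the observations fall. Their law depends neither on the signs nor on the prior. Given them, the cells are independent and only the subcubes carry information. Suppose that subcube $j$ contains $n_j$ points of the first sample and $m_j$ of the second. The two laws of the first group, for the two signs of the perturbation, have densities $1\pm U$ with respect to their average. Those of the second group likewise have densities $1\pm U'$. Under the two priors the joint densities are then $1\pm UU'$. Since $x^2\le(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$, subadditivity gives $\E U^2\le2n_j\gamma^2/(\alpha\psi_*)^2$, and similarly for $U'$. By the same inequality, the subcube contributes at most $2\E U^2\E U'^2$ to $d_H^2$. As $\E(n_jm_j)=nm(\alpha\psi_*k^{-d})^2$, we obtain
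\[
d_H^2(P,P')\le\frac{Cnm\gamma^4}{k^d\alpha^2}\le\frac{Cnm\gamma^{2/\beta}}r=C\eta^{1/\beta}.
\]

\emph{Case $i=3$.} The first prior is the point mass at the pair \eqref{pm} without $\Psi$, where $\alpha$ is chosen to give overlap $r$. For the second, let $\gamma^2:=\eta n^{-2\beta}$. One of $\psi_0,\psi_1$ has weight at least $1/2$ in $f$. Translate $\Psi$ to the unit cube on which that component is constant and add it to $f$. As $g$ is constant on this cube, $\theta$ is unchanged, and $A$ increases by $\|\Psi\|^2$. Hence $r-r'\asymp\eta\delta_3$. If $f_*\ge\psi_*/2$ is the value of $f$ on the cube and $\xi'$ is an independent copy of $\xi$, then
\[
1+\chi^2(P',P)=\E\Big(1+\frac{\gamma^2\|\phi\|^2}{f_*k^d}\sum_j\xi_j\xi_j'\Big)^n\le\exp(Cn^2\gamma^4k^{-d})\le\exp(C\eta^{1/\beta}).
\]
This completes the proof.
\end{proof}

\begin{theorem}\label{iff}
Let $r_N\in(0,1]$ and $w_N>0$.
\begin{enumerate}
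\item An estimator $T$ with $T/\rho\xrightarrow{p}1$ uniformly over $\mathcal P(r_N)$ exists if and only if $r_N/\varepsilon_N\to\infty$.
\item Suppose that $r_N/\varepsilon_N\to\infty$. The following are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item There are statistics $T$ and $S>0$ and a constant $M$ such that $(T-\rho)/S\xrightarrow{d}N(0,1)$ uniformly over $\mathcal P(r_N/2)$, and $\Pp(S\le Mw_N)\to1$ uniformly over the pairs in this set with $\rho=r_N$.
\item $a_N(r_N)=O(w_N)$ and $b_N(r_N)=o(w_N)$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Existence in both parts follows from Theorem \ref{main} with $\omega_N=r_N/(2\varepsilon_N)$. In (ii) we choose $\lambda\le w_N/b_N(r_N)$.

For the converse in (i), suppose that $r_N\le M\varepsilon_N$ along a subsequence, with $M\ge1$. Put $r=2M\varepsilon_N$, which is eventually at most $1/2$. Then $\delta_1+\delta_2\ge\varepsilon_N$ in Lemma \ref{priors}. Using the larger of the two and a small fixed $\eta$, we get two priors on $\mathcal P(r_N)$ with $d_{TV}(P,P')\le1/2$ and with $r'/r$ bounded away from one. An estimator with $T/\rho\xrightarrow{p}1$ uniformly would distinguish $P$ from $P'$ with vanishing error, which is impossible.

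Now assume (a), and apply Lemma \ref{priors} with $r=r_N$. Then
\[
P'(T\le r')\to\frac12,\qquad P(T\le r')\le\Phi\Big(-\frac{r-r'}{Mw_N}\Big)+o(1).
\]
Consequently,
\[
\Phi\Big(\frac{c\eta\delta_i}{Mw_N}\Big)\le\frac12+C\eta^{\kappa_i}+o(1),
\]
so $\limsup\delta_i/w_N\le CM\eta^{\kappa_i-1}$ for every small $\eta$. Thus $\delta_1=O(w_N)$. As $\kappa_2=\kappa_3>1$, letting $\eta\to0$ gives $\delta_2+\delta_3=o(w_N)$. Finally, $N\delta_1\ge\sqrt{Nr_N/2}$ if $r_N\le1/2$, and $N\delta_3\ge N^{1-2\beta}/2$ otherwise. Hence $1/N=o(\delta_1+\delta_3)=o(w_N)$, and (b) follows.
\end{proof}

The next result shows that the exponent $5/2$ in Assumption \ref{ass1}(iii) is a feature of the problem and not of the proof.

\begin{theorem}\label{crit}
Let $5/2<s<d/2$ and $n=m$. If condition {\rm(iii)} is removed from Assumption {\rm\ref{ass1}}, then there is a sequence $r_N$ with $r_N/\varepsilon_N\to\infty$ such that no estimator satisfies $T/\rho\xrightarrow{p}1$ uniformly over $\mathcal P(r_N)$.
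\end{theorem}
\begin{proof}
The idea is to place a thin layer of $g$ along a double zero of $f$. This adds little to $\theta$, but it produces many close pairs, which mask a true overlap elsewhere.

Fix an integer $1/h\ge2$ and define $u$ by $u^{s+5/2}=h^{2s}$. Since $s>5/2$, we have $u/h\to0$ as $h\to0$. The constants $c,C$ below do not depend on $h$. Take smooth functions $\phi\ne0$ and $\chi$ with values in $[0,1]$, supported in $(0,1)^d$ and $[-3,3]^d$ respectively, with $\chi=1$ on $[-2,2]^d$. Define
\begin{gather*}
F_0(x):=x_1^2\chi(x),\qquad G_0(x):=u^{s-1/2}\phi(x_1/u,x_2,\dots,x_d),\\
\phi_j(x):=h^{s-d/2}\phi(x/h-j),\qquad j\in\mathcal I:=\{0,\dots,1/h-1\}^d.
\end{gather*}
We have $\|D_z^\nu G_0\|\le Cu^s\min(1,|z/u|^\nu)$, and the same bound holds for $\phi_j$ with $h$ in place of $u$. So all these functions have norm at most $C$ and satisfy Assumption \ref{ass1}(ii) with constant $C$. Also, $\langle F_0,G_0\rangle=c_0h^{2s}$ with $c_0:=\int x_1^2\phi$.

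Let $j\mapsto j^*$ be a permutation of $\mathcal I$ without fixed points. Let $U$, $I$ and $\iota$ be independent and uniform on $[-1,1]^d$, $\mathcal I$ and $\{0,1\}$. With $e:=(10,0,\dots,0)$, put
\begin{align*}
F(x)&:=F_0(x-U-\iota e)+\phi_I(x-(1-\iota)e),\\
G^+(x)&:=G_0(x-U-\iota e)+\phi_I(x-(1-\iota)e),
\end{align*}
and define $G^-$ like $G^+$ with $I^*$ in place of $I$. These functions are supported in $(-5,15)^d$, and their integrals and norms are nonrandom. Moreover, $G^+$ and $G^-$ have the same law, and
\[
\langle F,G^-\rangle=c_0h^{2s},\qquad\langle F,G^+\rangle=(c_0+\|\phi\|^2)h^{2s}.
\]

Let $\Gamma^\pm(x,y):=\E F(x)G^\pm(y)$. Then $|\Gamma^+-\Gamma^-|\le h^{2s}$. Up to a common shift by $e$, this difference vanishes unless $x\in h(j+[0,1]^d)$ for some $j\in\mathcal I$ and $y$ lies in the cube with index $j$ or $j^*$. For $x,y\in[0,1]^d$, and equally after the shift, averaging over $U$ gives
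\[
\Gamma^\pm(x,y)\ge2^{-d-1}\int(z_1+x_1-y_1)^2G_0(z)dz\ge cu^{s+1/2}\big(u^2+(x_1-y_1)^2\big).
\]
Therefore
\begin{equation}\label{hel}
\mathcal H:=\iint\big(\sqrt{\Gamma^+}-\sqrt{\Gamma^-}\big)^2\le\frac{Ch^{4s+d-1}}{u^{s+1/2}}\int_\R\frac{dy}{u^2+y^2}\le Ch^{2s+d}\,\frac uh.
\end{equation}

Take independent copies $(F_j,G_j^\pm)$, $j\in\{0,\dots,k-1\}^d$, and fixed densities $\psi_1,\psi_2\in C_c^\infty$ with disjoint supports outside $[-5,20]^d$. Let
\[
f(x):=k^{-s}\sum_jF_j(kx-20j)+\Big(1-k^{-s}\int F\Big)\psi_1(x),
\]
and define $g^\pm$ in the same way from $G_j^\pm$ and $\psi_2$. For fixed $h$ and large $k$ these are densities satisfying Assumption \ref{ass1}(i). They also satisfy (ii). Indeed, for $|z|\le1/k$ the supports of the differenced summands have bounded overlap, and for $|z|>1/k$ it suffices that the sum has norm at most $Ck^{-s}$. The overlaps $\rho^\pm$ are nonrandom, with $\rho^-\asymp(h/k)^{2s}$ and $\rho^+/\rho^-=1+\|\phi\|^2/c_0$.

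Let $P^\pm$ be the resulting laws of the data. Condition on the blocks $k^{-1}(20j+(-5,15)^d)$, or their common complement, in which the observations fall. The law of this allocation does not depend on the random functions, and given it the blocks are independent. A block with points from only one sample has the same law under $P^+$ and $P^-$, and so does the complement. A block with exactly one point from each sample contributes $\mathcal H/(\int F\int G^+)$ to $d_H^2$. The expected number of such blocks is at most $n^2k^{-2s-d}\int F\int G^+$. The probability that some block has three or more points is $O(n^3k^{-3s-2d})$. By \eqref{hel},
\[
d_H^2(P^+,P^-)\le Cn^2(h/k)^{2s+d}\,\frac uh+O(n^3k^{-3s-2d}).
\]
Let $k$ be the least integer for which the first term is at most $1/8$. For fixed $h$ the second term is then $O(k^{-d/2})$. So for large $n$ we have $d_{TV}(P^+,P^-)\le1/2$ and, because $s<d/2$,
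\[
\rho^-\ge c\,(h/u)^{\frac{2s}{2s+d}}n^{-\frac{4s}{2s+d}}\ge c\,(h/u)^{\frac{2s}{2s+d}}\varepsilon_N.
\]
Let $h\to0$ sufficiently slowly with $n$ and take $r_N:=\rho^-$. The conclusion follows as in Theorem \ref{iff}(i).
\end{proof}

\begin{remark}
We do not determine the exact threshold in the setting of Theorem {\rm\ref{crit}}. For $d\ge5$, we also leave open whether condition {\rm(iii)} is needed when $s=5/2$ or $s\ge d/2$.
\end{remark}

\section{Results for the plug-in estimator}\label{sec7}
We return to the setting of \cite{aao}. Here $d=1$, $n=m$, all inner products are taken over $[-a,a]$, and $\rho_n$ is Pianka's measure of the kernel density estimators $f_n$ and $g_n$ with bandwidth $h=h_n$. The argument is standard, and we include it to record the correction.

\begin{theorem}\label{plug}
Let $f$ and $g$ be fixed densities of bounded variation supported in $[-a,a]$, and let $K$ be a bounded symmetric density with compact support. If $h\to0$ and $nh\to\infty$, then there are constants $\bar\rho_n=\rho+O(h+(nh)^{-1})$ such that
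\[
\sqrt n(\rho_n-\bar\rho_n)\xrightarrow{d}N\Big(0,\frac{\Var((g-\theta f/A)(X_1))+\Var((f-\theta g/B)(Y_1))}{AB}\Big).
\]
In particular, if also $nh^3\to0$, then $\sqrt{nh}(\rho_n-\rho)\xrightarrow{p}0$.
\end{theorem}
\begin{proof}
In this proof constants may depend on $f$ and $g$. Let $\zeta_i:=K_h(\cdot-X_i)-K_h*f$ and $\zeta_j':=K_h(\cdot-Y_j)-K_h*g$, and expand the vector $(\langle f_n,g_n\rangle,\|f_n\|^2,\|g_n\|^2)$ in these variables. Bounded variation gives $\|K_h*f-f\|_{L_1}=O(h)$, and likewise for $g$. So the nonrandom term is $(\theta,A,B)+O(h)$.

We have $\E\langle\zeta_i,u\rangle^2\le C\|u\|^2$ and $\E\|\zeta_i\|^2\le C/h$. Thus the products $\langle\zeta_i,\zeta_j\rangle$ with $i<j$ are centered and uncorrelated, with variance $O(1/h)$. The same is true of the other off-diagonal products, and together they contribute $O_p(1/(n\sqrt h))=o_p(n^{-1/2})$. Next, $\|\zeta_i\|^2=k_{02}/h+O(1)$ unless $X_i$ is within $Ch$ of $\pm a$. This exception has probability $O(h)$, and always $\|\zeta_i\|^2\le C/h$. So the diagonal terms add $k_{02}/(nh)+O_p(1/n)$ to each squared norm.

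Finally, $K_h*(1_{[-a,a]}K_h*u)\to u$ in $L_2$ for $u\in\{f,g\}$. Hence the linear terms differ by $o_p(n^{-1/2})$ from the centered average of the vectors $(g(X_i)+f(Y_i),2f(X_i),2g(Y_i))$. The central limit theorem and the $\delta$-method give the first claim. It implies $\sqrt{nh}(\rho_n-\rho)=O_p(\sqrt h+\sqrt{nh^3}+(nh)^{-1/2})$, which gives the second.
\end{proof}

\begin{remark}
The hypotheses of {\rm\cite[Theorem 5.1]{aao}}, where the kernel is taken to be bounded, imply all those of Theorem {\rm\ref{plug}}. The variance stated there for $\sqrt{nh}(\rho_n-\rho)$ can be rearranged as
\[
\frac{k_{02}}{AB}\Big\{\int f^2\Big(\sqrt g-\frac\theta A\sqrt f\Big)^2+\int g^2\Big(\sqrt f-\frac\theta B\sqrt g\Big)^2\Big\}.
\]
For positive densities it vanishes only if $f=g$. So that statement fails for every admissible pair with $f\ne g$. Its proof treats a covariance function equal to one on the diagonal and zero elsewhere as a Dirac mass, although such a function integrates to zero.
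\end{remark}

\section{Results for the MacArthur-Levins measure}\label{sec8}
Lemma \ref{W} also covers $\hat\Delta$. In this section $v$ and $\hat v$ are formed with $(p,q)=(\Delta,0)$, and the bandwidth $h_2$ is not used.

\begin{theorem}\label{theo2}
Let Assumptions {\rm\ref{ass1}--\ref{ass3}} hold, and put $\hat\sigma_*^2:=\hat v/\hat A^2$. Then $(\hat\Delta-\Delta)/\sigma_*\xrightarrow{d}N(0,1)$ and $\hat\sigma_*/\sigma_*\xrightarrow{p}1$, where
\[
\sigma_*^2:=\frac{\Var((g-2\Delta f)(X_1))}{nA^2}+\frac{\Var(f(Y_1))}{mA^2}+\frac{k_{02}}A\Big(\frac\Delta{nmh_0^d}+\frac{2\Delta^2}{n^2h_1^d}\Big).
\]
In the setting of Theorem {\rm\ref{main}}, uniformly over $\mathcal P(\omega_N\varepsilon_N)$,
\[
\frac{\hat\Delta-\Delta}{\hat\sigma_*}\xrightarrow{d}N(0,1),\qquad\Pp\big(\hat\sigma_*\le C\{\sqrt{\Delta/N}+\lambda b_N(\Delta)\}\big)\to1.
\]
\end{theorem}
\begin{proof}
We have $\hat A(\hat\Delta-\Delta)=W$ and $\sigma_*^2=v/A^2$. So the first part follows from Lemma \ref{W} and \eqref{cons}. With the bandwidths \eqref{bw} we still have $v_2\asymp\tau^2$, and now $v_1\le C\rho/N$. The proof of Theorem \ref{main} therefore applies with $\sqrt{\rho/N}$ in place of $a_N(\rho)$. As $\Delta\asymp\rho$, the second part follows.
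\end{proof}

Accordingly, $\hat\Delta\mp\Phi^{-1}(1-\alpha/2)\hat\sigma_*$ is a confidence interval for $\Delta$ whose coverage tends to $1-\alpha$ uniformly over the same set.

\end{document}
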